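# INEXACT NEWTON METHODS AT SIMPLE FOLDS: SHARP BOUNDS IN THE FORCING TERMS

Claude

*Autonomous unpublished manuscript*

We give an accelerated inexact Newton method for equations in real Banach spaces that have a simple quadratic fold at the root. A sweep uses at most three inexact Newton solves, and at a point where the derivative is singular the solver may return a null vector. If one parameter is sufficiently large, the method converges from a full ball about the root for all forcing terms $\eta\le\bar\eta<\eta^*$, where $\eta^*$ is an explicit constant of the fold. Each sweep multiplies the residual by $O(\eta^2+\|F\|)$. We prove matching worst case lower bounds for deterministic methods that use function values, derivative-vector products, and inexact Newton steps. The threshold $\eta^*$ cannot be raised, and for a fixed number of sweeps the power of $\eta$ cannot be improved.

KEY WORDS: inexact Newton method, simple fold, forcing term, acceleration of convergence, lower bound

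## 1 INTRODUCTION

In this paper we ask how inaccurately the Newton equation may be solved near a singular root, and how much progress a given accuracy can buy. We answer both questions for simple quadratic folds, and in doing so improve the acceleration theorem of Kelley and Xue [15].

Let $E$ and $Y$ be real Banach spaces of dimension at least two. Let $F$ map a neighborhood of $x^*\in E$ into $Y$, with $F(x^*)=0$. We write $\tilde x=x-x^*$ and $A=F'(x^*)$.

**Assumption 1.1.** *$F$ is twice Lipschitz continuously differentiable near $x^*$. The null space $N$ of $A$ is spanned by a unit vector $\phi$, the range $X$ of $A$ is closed and has codimension one, and*
$$\psi=\tfrac12F''(x^*)(\phi,\phi)\notin X .$$

An inexact Newton step at $x$ with forcing term $\eta\in[0,1)$ is any $s$ such that
$$\|F'(x)s+F(x)\|\le\eta\|F(x)\|. \tag{1}$$
We call the computation of such a step a *solve*. The benchmark for our results is the theorem of Dembo, Eisenstat, and Steihaug for regular roots.

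THEOREM 1.1 ([7]). *Let $F'$ be Lipschitz continuous near a root $x^*$ at which it is nonsingular, and let $\eta_n\le\bar\eta<1$. From every $x_0$ near $x^*$ the inexact Newton iterates converge q-linearly in the norm $\|A\cdot\|$. The convergence is q-superlinear if $\eta_n\to0$, and has q-order $1+\gamma$ if $\eta_n=O(\|F(x_n)\|^\gamma)$ with $0<\gamma\le1$.*

The known results under Assumption 1.1 are more restrictive. To describe them, suppose that $Y=E=N\oplus X$, with projections $P_N$ and $P_X$. Newton's method converges with q-factor $1/2$ from the cone
$$W(\rho,\theta)=\{x \mid 0<\|\tilde x\|<\rho,\ \|P_X\tilde x\|\le\theta\|P_N\tilde x\|\}$$
when $\rho$ and $\theta$ are small [6], [19]. Overrelaxation restores superlinear convergence [10], [13], [14]. In finite dimensions the cone can be enlarged to a starlike set of density one [9], [17].

Kelley and Xue analyzed an inexact form of the method of Kelley and Suresh [14]. It takes steps $s^x$ at $x_c$ and $s^y$ at $y$, both with forcing term $\eta_c$, and sets
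$$y=x_c+s^x,\qquad x_+=y+(2+\sigma_c)s^y. \tag{2}$$
With $\rho_c=\|\tilde x_c\|$ and $\theta_c=\|P_X\tilde x_c\|/\|P_N\tilde x_c\|$, their main result is as follows.

THEOREM 1.2 ([15, Theorem 2.6]). *Let Assumption 1.1 hold with $Y=E=N\oplus X$, and let $\alpha\in(0,1)$ and $\bar C>0$. There are positive $\rho,\theta,\bar\eta,\bar\sigma,\bar M,K_\eta$ with the following property. If $x_c\in W(\rho,\theta)$,*
$$\eta_c\le\bar\eta,\qquad \eta_c\theta_c\le\bar M\rho_c,\qquad\text{and}\qquad \bar C(\rho_c+\eta_c)^\alpha\le|\sigma_c|\le\bar\sigma,$$
*then $x_+\in W(\rho,\theta)$ and $\|\tilde x_+\|$ lies between two constant multiples of $|\sigma_c|\rho_c$. The condition $\eta_+\theta_+\le\bar M\rho_+$ for the next sweep holds if*
$$\eta_+\le K_\eta|\sigma_c|(\rho_c+\eta_c)^\alpha. \tag{3}$$

Thus the initial iterate must lie in a narrow cone, the forcing terms must be below an unspecified constant, and the first of them is tied to the unknown error. Condition (3) also couples successive forcing terms. For constant $\eta$ it keeps $|\sigma_c|$ above a multiple of $\eta^{1/2}$.

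Later work treats inexactness within a general theory of perturbed Newton methods [11], to which the Anderson acceleration of [5] has been extended [4]. That theory gives linear convergence on starlike sets. It requires the component of the linear residual off the range of $A$ to be $O(\|\tilde x\|\|P_X\tilde x\|+\|\tilde x\|^3)$, which (1) with a fixed $\eta$ does not ensure. Deflation and homotopy methods such as [12], [16] converge rapidly, but they solve linear systems other than the Newton equation.

Our results are expressed through the projection $P$ of $Y$ onto $X$ along $\psi$ and the number
$$\eta^*=1/\|P\|\in(0,1].$$
If $Y$ is a Hilbert space, then $\eta^*=\operatorname{dist}(\psi,X)/\|\psi\|$ is the sine of the angle between $\psi$ and $X$.

In § 2 we construct a sweep of at most three solves, with one parameter that must be sufficiently large. Where $F'$ is singular we allow the solver to return a null vector. For any $\bar\eta<\eta^*$ the sweep satisfies
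$$\|F(x_+)\|\le\min\{q,\ C(\eta_c^2+\|F(x_c)\|)\}\,\|F(x_c)\|,\qquad q<1,$$
for every $x_c$ in a ball about $x^*$ and every $\eta_c\le\bar\eta$. There is no cone, no special condition on the first solve, and no analog of (3).

In § 3 we show that $\eta^*$ and the power $\eta^2$ are best possible in the worst case, among deterministic methods that use values of $F$, products $F'(x)v$, and solves. For small constant $\eta$ our method reduces the residual by $O(\eta^{2/3})$ per solve, while an example in § 4 shows that (2) cannot guarantee better than $\eta^{1/2}$. We make no claim of optimal order when $\eta_n$ is as small as the error. In that regime (2), with $\alpha$ near one, has the higher order per solve.

## 2 CONVERGENCE RESULTS

### 2.1 Structural Lemmas

Let $\ell\in Y^*$ vanish on $X$ and satisfy $\ell(\psi)=1$, so that $Py=y-\ell(y)\psi$. Choose $\tau\in E^*$ with $\|\tau\|=\tau(\phi)=1$. Since $A$ maps $\ker\tau$ isomorphically onto $X$,
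$$\|v-\tau(v)\phi\|\le K\|Av\|\quad\text{for all }v\in E. \tag{4}$$
We describe a point $x$ by
$$t(x)=\tau(\tilde x),\qquad u(x)=A\tilde x,\qquad \delta(x)=\|F(x)\|^{1/2},$$
and omit the argument when it is $x$. Note that $t$ and $u$ are affine.

The letter $K$ stands for positive constants that may change from line to line. They depend only on the radius of a ball on which $F$ is smooth and on bounds for $\|A\|$, $\|\ell\|$, $\|F''\|$, the Lipschitz constant of $F''$, and the constant in (4).

The first lemma is a form of the expansions used in [6], [19] that holds on a whole ball.

LEMMA 2.1. *Let Assumption 1.1 hold. There is a ball $B$ about $x^*$ such that for $x\in B$ and $v\in E$,*
$$K^{-1}\delta^2\le t^2+\|u\|\le K\delta^2,\qquad\|\tilde x\|\le K\delta, \tag{5}$$
$$\|F(x)-u-t^2\psi\|\le K\delta^3, \tag{6}$$
$$\|F'(x)v-Av-2t\,\tau(v)\psi\|\le K(\delta^2\|v\|+\delta\|Av\|). \tag{7}$$

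*Proof.* By (4), $\|\tilde x-t\phi\|\le K\|u\|$, so $\|\tilde x\|^2\le K(t^2+\|u\|)$ near $x^*$. Also $|t|\le\|\tilde x\|$. Taylor's theorem gives
$$\|F(x)-u-t^2\psi\|\le K(\|\tilde x\|\|u\|+\|\tilde x\|^3)\le K\|\tilde x\|(t^2+\|u\|).$$
The maps $P$ and $\ell$ send $u+t^2\psi$ to $u$ and $t^2$, so $\|u+t^2\psi\|$ is comparable to $t^2+\|u\|$. On a small ball this proves (5) and then (6).

Next, $F'(x)v=Av+F''(x^*)(\tilde x,v)+O(\|\tilde x\|^2\|v\|)$ and
$$F''(x^*)(\tilde x,v)-2t\,\tau(v)\psi=F''(x^*)(\tilde x-t\phi,v)+tF''(x^*)(\phi,v-\tau(v)\phi).$$
Hence (7) follows from (4) and (5). □

The next lemma covers inexact steps ($\omega=1$), normalized steps, and null vectors ($\omega=0$) together.

LEMMA 2.2. *Let Assumption 1.1 hold and let $B$ be sufficiently small. Let $x\in B\setminus\{x^*\}$, $\eta\in[0,1]$, $\omega\ge0$, and*
$$\|F'(x)v+\omega F(x)\|\le\omega\eta\delta^2 .$$
*Then*
$$\|Av\|\le K\delta^2(\omega+\|v\|), \tag{8}$$
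$$\|\omega u+Av\|\le\omega\|P\|\eta\delta^2+K\delta^2(\omega\delta+\|v\|), \tag{9}$$
$$|t|\,|\omega t+2\tau(v)|\le K\delta^2(\omega(\eta+\delta)+\|v\|). \tag{10}$$
*Moreover, there is $K_0$ such that if $|t|\ge K_0\delta^2$, then $F'(x)$ is nonsingular and every $s$ that satisfies (1) has*
$$\|s\|\le K\big(|t|+(\eta+\delta)\delta^2/|t|\big). \tag{11}$$

*Proof.* By (6) and (7),
$$F'(x)v+\omega F(x)=(\omega u+Av)+t(\omega t+2\tau(v))\psi+\xi,$$
where $\|\xi\|\le K(\omega\delta^3+\delta^2\|v\|+\delta\|Av\|)$. Applying $P$ gives
$$\|Av\|\le K(\omega\delta^2+\delta^2\|v\|+\delta\|Av\|).$$
For small $B$ the last term can be absorbed on the left, which proves (8). Hence $\|\xi\|\le K\delta^2(\omega\delta+\|v\|)$, and applying $P$ and $\ell$ to the identity gives (9) and (10).

By (4) and (8), $\|v\|\le2|\tau(v)|+K\omega\delta^2$ for small $B$. Multiplying by $|t|\le K\delta$ and using (10), we obtain
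$$|t|\|v\|\le\omega t^2+K\omega(\eta+\delta)\delta^2+K\delta^2\|v\|.$$
If $|t|\ge K_0\delta^2$ with $K_0$ large, the last term can again be absorbed. Taking $\omega=1$ gives (11), and taking $\omega=0$ shows that $F'(x)$ is injective. Finally, $A+\psi\tau(\cdot)$ is invertible, and so is $F'(x)+\psi\tau(\cdot)$ for small $B$. Thus $F'(x)$ is Fredholm of index zero, and injectivity implies that it is nonsingular. □

### 2.2 Linear Convergence

A ball about $x^*$ contains points at which $F'$ is singular, so we must say what a solve does there. We assume that a solve at $x$ returns either a step satisfying (1) or a unit null vector of $F'(x)$. The second outcome is possible only if $F'(x)$ is singular. It corresponds to a breakdown of GMRES by rank deficiency, in which case the Krylov space contains a null vector [1]. Our results hold for every admissible answer of the solver. The algorithms stop if they meet a zero of $F$.

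The basic procedure distinguishes short steps from long ones. A short step reduces the residual by a fixed factor after damping, as in [8]. A long step is a poor correction, but, as in inverse iteration, its direction is close to $N$. We use that direction to move away from the singular set, solve again, and then cancel the displacement along $N$.

ALGORITHM 2.1. *Given $x$, $\eta$, and $M\ge1$, let $\delta=\delta(x)$ and $\epsilon=\eta+\delta$. All solves use the forcing term $\eta$.*

1. *Solve at $x$.*
2. *(Long step.) If the result is a step $s$ with $\|s\|>M^2\delta$, set $d=s/\|s\|$ and $\omega=1/\|s\|$. If it is a null vector $d$, set $\omega=0$. In either case:*
   - *Set $y=x+(\delta/M)d$, solve at $y$ for $s^y$, and set $p=y+s^y-x$.*
   - *Set $e=(d-\omega p)/\|d-\omega p\|$.*
   - *Set $\bar x=z=x+p\pm\|p\|e$, with a sign that minimizes $\|z-x\|$.*
3. *(Short step.) If the result is a step $s$ with $\|s\|\le M^2\delta$, set $y=x+s$.*
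   - *(a) If $\|F(y)\|\le M^3\epsilon\delta^2$, set $z=y$.*
   - *(b) Otherwise solve at $y$ for $s^y$, and set $z=y+2s^y$ and $e=s^y/\|s^y\|$.*

   *Let $\bar x$ be whichever of $z$ and $x+M^{-5}s$ has the smaller residual.*

Case 3(a) uses one solve. The other cases use two and also produce a unit vector $e$.

From now on $K$ is independent of $M$, while $C$ denotes constants that may also depend on $M$ and $\bar\eta$. In each proof $M$ is chosen first, and the bounds on $\delta$ and $\epsilon$ are chosen afterwards. For $\delta_0>0$ we set
$$\Omega=\{x\in B\mid\delta(x)\le\delta_0\}.$$
This set contains a ball about $x^*$. We always take $\delta_0\le1/M$, so that $\epsilon\le2$.

LEMMA 2.3. *Let Assumption 1.1 hold and let $\bar\eta<\eta^*$. For every sufficiently large $M$ there are $q<1$, $\delta_0>0$, and $\epsilon_0>0$ such that for $x\in\Omega\setminus\{x^*\}$ and $\eta\le\bar\eta$, Algorithm 2.1 is well defined, the points $y,z,\bar x$ lie within $C\delta$ of $x^*$, $\bar x\in\Omega$, and*
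$$\|F(\bar x)\|\le\min\{q,C\epsilon\}\,\|F(x)\|. \tag{12}$$
*If $e$ is produced and $\epsilon\le\epsilon_0$, then also*
$$|t(z)|\le KM^4\epsilon\delta,\qquad\|u(z)\|\le KM^6\epsilon\delta^2,\qquad\|Ae\|\le C\epsilon^{1/2}\delta. \tag{13}$$

*Proof.* The bounds on the steps found below place each new point within $C\delta$ of $x^*$. For small $\delta_0$ these points lie in $B$, so Lemmas 2.1 and 2.2 apply to them.

*Long step.* Here $\omega\le1/(M^2\delta)$. Set
$$\beta=\eta\delta/M^2+\delta^2,$$
and note that $\beta\le\epsilon\delta$ and $M\beta\le2\delta$. We apply Lemma 2.2 with $v=d$. By (8), $\|Ad\|\le K\delta$, so $|\tau(d)|\ge1/2$ by (4). Since $\omega|t|\le K/M^2\le1/2$, estimates (9) and (10) give
$$\|\omega u+Ad\|\le K\beta,\qquad|t|\le K\beta. \tag{14}$$
For large $M$ and small $\delta_0$ it follows that $\delta/(4M)\le|t(y)|\le\delta$. Since $\|F'(x)d\|\le2\omega\delta^2$, Taylor's theorem gives
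$$\|F(y)\|\le(1+K/M^2)\delta^2\le2\delta^2 .$$
Hence $|t(y)|\ge K_0\delta(y)^2$, and the solve at $y$ returns a step. By (11), $\|s^y\|\le KM\delta$, and so $\|p\|\le KM\delta$. Estimate (9) at $y$ now yields
$$\|u(x+p)\|\le\|P\|\eta(1+K/M^2)\delta^2+KM\delta^3\le\|P\|\eta\delta^2+KM\beta\delta. \tag{15}$$

We have $\omega\|p\|\le K/M\le1/2$, so $\|d-\omega p\|\ge1/2$. From the identity
$$A(d-\omega p)=(\omega u+Ad)-\omega\,u(x+p)$$
and (14), (15) we get $\|Ae\|\le K\beta$. Therefore
$$\|u(z)\|\le\|u(x+p)\|+\|p\|\|Ae\|\le\|P\|\eta\delta^2+KM\beta\delta. \tag{16}$$

By (4), any $v$ lies within $K\|Av\|$ of one of the vectors $\pm\|v\|\phi$. We apply this to $p$ and to $e$. Since $\|Ap\|=\|u(x+p)-u\|\le K\delta^2$, the choice of sign gives
$$\|z-x\|\le K(\|Ap\|+\|p\|\|Ae\|)\le K\delta^2 .$$
Thus $|t(z)|\le K\beta$ by (14), and $\delta(z)\le K\delta$ by (5) and (16). From (6) and (16),
$$\|F(z)\|\le\|P\|\eta\delta^2+KM\beta\delta=\big(\|P\|\eta+K\eta/M+KM\delta\big)\delta^2 .$$
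Because $\|P\|\bar\eta<1$, this proves (12) for large $M$ and small $\delta_0$. The estimates (13) follow from $\beta\le\epsilon\delta$.

*Short step.* With $\lambda=M^{-5}$, Taylor's theorem and (1) give
$$\|F(x+\lambda s)\|\le(1-\lambda+\lambda\eta)\delta^2+K\lambda^2M^4\delta^2\le\big(1-\lambda(1-\bar\eta-K/M)\big)\delta^2 .$$
For large $M$ this is the bound by $q$ in (12). In case 3(a) the bound by $C\epsilon$ is the test itself.

In case 3(b) write $\delta_y=\delta(y)$, so that $\delta_y^2>M^3\epsilon\delta^2$. By (9),
$$\|u(y)\|\le KM^2\epsilon\delta^2\le K\delta_y^2/M .$$
For large $M$, (5) therefore gives $|t(y)|\ge\delta_y/K$. Since $|t(y)|\le KM^2\delta$, (5) also gives $\delta_y\le KM^2\delta$, and hence $\eta+\delta_y\le KM^2\epsilon$. By Lemma 2.2, $F'(y)$ is nonsingular and $\|s^y\|\le K\delta_y$. Moreover $s^y\ne0$, because $\eta<1$. Now (10) and (9) at $y$ give
$$|t(z)|=|t(y)+2\tau(s^y)|\le KM^2\epsilon\delta_y,\qquad\|u(y+s^y)\|\le KM^2\epsilon\delta_y^2 . \tag{17}$$
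Thus $|t(z)|\le KM^4\epsilon\delta$. The vectors
$$u(z)=2u(y+s^y)-u(y)\qquad\text{and}\qquad As^y=u(y+s^y)-u(y)$$
both have norm at most $KM^6\epsilon\delta^2$. By (5), $\|F(z)\|\le C\epsilon\delta^2$, which completes the proof of (12).

If $\epsilon_0$ is small, (17) implies $|t(z)|\le|t(y)|/2$. Then $\|s^y\|\ge|t(y)|/4\ge\epsilon^{1/2}\delta/K$, and the last estimate in (13) follows. □

Induction on (12), together with (5), gives linear convergence.

THEOREM 2.4. *Let Assumption 1.1 hold, let $\bar\eta<\eta^*$, and let $M$, $q$, and $\Omega$ be as in Lemma 2.3. Let $x_0\in\Omega$, and let $x_{n+1}$ be the output $\bar x$ of Algorithm 2.1 at $x_n$ with any forcing term $\eta_n\le\bar\eta$. Then $\|F(x_{n+1})\|\le q\|F(x_n)\|$ and $\|\tilde x_n\|\le Kq^{n/2}\delta(x_0)$.*

### 2.3 Acceleration of Convergence

By (13), the error at $z$ is $O(\epsilon\delta)$, but the residual may be as large as $\epsilon\delta^2$. One more solve reduces it to $O(\epsilon^2\delta^2)$, provided that we first move off the singular set by a multiple of $\epsilon\delta$. A deliberate offset of this kind is the idea of Kelley and Suresh [14]. For exact solves, cycles of two ordinary Newton steps and one overrelaxed step were studied by Griewank [10].

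ALGORITHM 2.2. *Given $x_c$, $\eta_c$, and $M$, let $\delta=\delta(x_c)$ and $\epsilon=\eta_c+\delta$. All solves use the forcing term $\eta_c$.*

1. *Apply Algorithm 2.1 at $x_c$.*
2. *If case 3(a) occurred, apply Algorithm 2.1 again at $\bar x$ and let $x_+$ be its output.*
3. *Otherwise set $w=z+M^5\epsilon\delta\,e$ and solve at $w$. If the result is a step $s^w$ with $\|s^w\|\le\delta$ and $\|F(w+s^w)\|\le\delta^2/2$, set $x_+=w+s^w$. If not, set $x_+=\bar x$.*

A sweep needs at most three solves and a bounded number of evaluations of $F$. It uses no second derivatives or adjoints, and no knowledge of $N$ or $X$.

Our main result bounds the residual after one sweep from any point of $\Omega$. It also bounds the error on the set
$$S=\{x\mid\|F(x)\|\le M\|\tilde x\|^2\}.$$

THEOREM 2.5. *Let Assumption 1.1 hold and let $\bar\eta<\eta^*$. For every sufficiently large $M$ there are $q<1$, $C$, $\delta_0>0$, and $\hat\eta>0$ such that for $x_c\in\Omega\setminus\{x^*\}$ and $\eta_c\le\bar\eta$, Algorithm 2.2 is well defined, $x_+\in\Omega$, and*
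$$\|F(x_+)\|\le\min\{q,\ C(\eta_c^2+\|F(x_c)\|)\}\,\|F(x_c)\|. \tag{18}$$
*If in addition $x_c\in S$ and $\eta_c\le\hat\eta$, then $x_+\in S$ and*
$$\|\tilde x_+\|\le C(\eta_c+\|\tilde x_c\|)\,\|\tilde x_c\|. \tag{19}$$

*Proof.* All points at which $F$ is evaluated lie within $C\delta$ of $x^*$, and hence in $B$. Note that $\epsilon^2\le2(\eta_c^2+\|F(x_c)\|)$. If step 2 is taken, two applications of (12) prove (18).

Suppose that step 3 is taken. Then $\|F(x_+)\|\le\max\{q,1/2\}\delta^2$, and we rename this factor $q$. For any fixed $\epsilon_1>0$, this already implies (18) with a suitable $C$ when $\epsilon>\epsilon_1$. We may therefore assume that $\epsilon\le\epsilon_1$, where $\epsilon_1\le\epsilon_0$ is as small as we please, depending on $M$.

Let $\sigma=M^5\epsilon\delta$ and $\delta_w=\delta(w)$. By (13) and (4), $|\tau(e)|\ge3/4$ and $|t(z)|\le K\sigma/M\le\sigma/4$. Hence
$$\sigma/2\le|t(w)|\le5\sigma/4 .$$
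By (5) and (13), for small $\epsilon_1$,
$$\delta_w^2\le K\big(\sigma^2+\|u(z)\|+\sigma\|Ae\|\big)\le KM^6\epsilon\delta^2+C\epsilon^{3/2}\delta^2\le KM^6\epsilon\delta^2 .$$
Consequently $\delta_w\le\delta$, $|t(w)|\ge K_0\delta_w^2$, and
$$(\eta_c+\delta_w)\delta_w^2\le\epsilon\delta_w^2\le K\sigma^2/M^4 .$$
By Lemma 2.2 the solve at $w$ returns a step, and $\|s^w\|\le K\sigma\le\delta$. Thus $\eta_c+\delta_w+\|s^w\|\le2\epsilon$, and (9) and (10) give
$$\|u(w+s^w)\|\le K\sigma^2/M^4,\qquad|t(w+s^w)-t(w)/2|\le K\sigma/M^4\le\sigma/8 .$$
It follows that $\sigma/8\le|t(w+s^w)|\le\sigma$ and $\|F(w+s^w)\|\le K\sigma^2\le\delta^2/2$. The step is accepted, and
$$\|F(x_+)\|\le K\sigma^2,\qquad\sigma/8\le\|\tilde x_+\|\le K\sigma. \tag{20}$$
This proves (18). Since $K$ is independent of $M$, (20) also shows that $x_+\in S$ when $M$ is large.

Now let $x_c\in S$ and $\epsilon\le\epsilon_1$. Then $\delta\le M^{1/2}\|\tilde x_c\|$, and by (4) and (5),
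$$|t(x_c)|\ge\|\tilde x_c\|-K\delta^2\ge\delta/(2M^{1/2}).$$
If the first step $s$ is short, (10) gives $|t(x_c)+2\tau(s)|\le C\epsilon\delta$. After reducing $\epsilon_1$ we have $|t(y)|\ge|t(x_c)|/4$, and so
$$\|F(y)\|\ge\delta^2/C>M^3\epsilon\delta^2 .$$
Thus case 3(a) does not occur, step 3 is taken, and (20) holds. Since $\sigma\le C(\eta_c+\|\tilde x_c\|)\|\tilde x_c\|$, we obtain (19). Taking $\hat\eta=\epsilon_1/2$ and $\delta_0\le\epsilon_1/2$ completes the proof. □

Estimate (19) is the upper bound of Theorem 1.2 with $\alpha=1$, and it can be iterated without (3). A point that is admissible in Theorem 1.2 is carried by one inexact Newton step to a point with $\|P_X\tilde x\|=O(\|\tilde x\|^2)$, by [15, Lemma 2.3]. That point lies in $S$ if $M$ is large.

By induction we obtain a counterpart of Theorem 1.1 at a fold.

THEOREM 2.6. *Let Assumption 1.1 hold, let $\bar\eta<\eta^*$, and let $M$, $C$, $\Omega$, and $\hat\eta$ be as in Theorem 2.5. Let $\{x_n\}$ be generated by Algorithm 2.2 from any $x_0\in\Omega$ with any forcing terms $\eta_n\le\bar\eta$. Unless the iteration stops at $x^*$, $\|F(x_n)\|\to0$ q-linearly and $\|\tilde x_n\|\le K\|F(x_n)\|^{1/2}$. Moreover:*

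- *The q-factor of $\|F(x_n)\|$ is at most $C\limsup\eta_n^2$. In particular, the residuals converge q-superlinearly whenever $\eta_n\to0$.*
- *If $\eta_n=O(\|F(x_n)\|^\gamma)$ with $0<\gamma\le1/2$, the residuals converge with q-order at least $1+2\gamma$.*
- *If $x_0\in S$ and $\eta_n\le\hat\eta$ for all $n$, then $\|\tilde x_{n+1}\|\le C(\eta_n+\|\tilde x_n\|)\|\tilde x_n\|$ for all $n$.*

## 3 LOWER BOUNDS

In this section $Z$ is a real separable Hilbert space of infinite dimension, $E=Y=\mathbb R\oplus Z$, and points are written $x=(t,w)$. Auxiliary letters from § 2 are reused with new meanings.

A *method* is a deterministic procedure that starts from $x_0=0$, makes at most $L$ requests, and returns a point $\hat x$. The number $L$ is arbitrary but fixed. A request asks for a value $F(x)$, a product $F'(x)v$, or a solve at $x$. The vectors $x,v\in E$ may depend in any way on the earlier answers. This class contains any fixed number of sweeps of (2), of Algorithm 2.2, or of an inexact Newton-Anderson iteration. In the proofs every solve is answered by a step satisfying (1), so the convention on null vectors plays no role.

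Both proofs construct $F$ while the method runs, using the rotation argument of Nemirovski and Yudin [18]; see also [2]. The map $F$ contains an orthogonal operator $U$ on $Z$. At each stage $U^{-1}$ has been fixed, as an isometry, only on a finite dimensional subspace $V$.

To *register* a vector $w\notin U^{-1}V$, we let $U$ map its normalized component orthogonal to $U^{-1}V$ to a new unit vector, and we add that vector to $V$. The new vector is chosen orthogonal to $V$ and to the fixed vectors $b$, or $b_0$ and $b_1$, that appear in $F$. We register the $Z$-components of all vectors in a request before answering it, and finally that of $\hat x$. At the end $U$ is extended to an orthogonal operator on $Z$.

### 3.1 The Threshold

Fix $\zeta\in(0,1)$ and a unit vector $b\in Z$. Let $\gamma=(1-\zeta^2)^{1/2}$ and $\psi_0=(\zeta,\gamma b)$. For $0<\delta\le1/2$ consider
$$F(t,w)=f(t)^2\psi_0+(0,\ Uw+\delta^2b), \tag{21}$$
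where $f$ is smooth and $f(t)-t$ has $C^3(\mathbb R)$ norm at most $\delta^2$. Then $f$ has a single zero $a$, and $x^*=(a,-\delta^2U^{-1}b)$. Assumption 1.1 holds with $X=\{0\}\oplus Z$ and $\psi=f'(a)^2\psi_0$, so $\eta^*=\zeta$. The constants of § 2 are uniform over these maps, and $\|F(0)\|\le\delta^2+\delta^4$.

THEOREM 3.1. *Let $\zeta\in(0,1)$ and $0<\delta\le1/2$. For every method whose forcing terms are all at least $\zeta$, there are a map (21) and answers satisfying (1) such that*
$$\|F(\hat x)\|\ge\delta^2\ge\frac{\|F(x_0)\|}{1+\delta^2}\qquad\text{and}\qquad\|\hat x-x^*\|\ge\delta^2 .$$

*Proof.* We start with $f(t)=t$ and keep $f$ nonzero at the first coordinate of every point at which a request has been made. If a request is made at $(t,w)$ with $f(t)=0$, then $t$ differs from all earlier first coordinates. We add to $f$ a smooth function of $C^3$ norm at most $\delta^2/L$ that is nonzero at $t$ and vanishes near the earlier ones. All earlier answers remain valid.

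The subspace $V$ stays orthogonal to $b$. For registered $w$ we therefore have
$$\|F(t,w)\|\ge\langle F(t,w),(0,b)\rangle=\gamma f(t)^2+\delta^2\ge\delta^2. \tag{22}$$
We answer a solve at $x=(t,w)$ with $s=(s_t,-w)$, where
$$f(t)^2+2f(t)f'(t)s_t=-\gamma\delta^2 .$$
This is possible because $f(t)f'(t)\ne0$. Then
$$F'(x)s+F(x)=\delta^2\big((0,b)-\gamma\psi_0\big)=\zeta\delta^2(-\gamma,\zeta b).$$
The norm of this vector is $\zeta\delta^2$, so (1) holds by (22).

The bound on $\|F(\hat x)\|$ is (22) at $\hat x=(\hat t,\hat w)$. The bound on the error follows from $\langle U\hat w+\delta^2b,b\rangle=\delta^2$. □

Since $\delta$ and $L$ are arbitrary, no method can guarantee a reduction of the residual by a fixed factor with forcing terms $\eta\ge\eta^*$, however many solves it uses. For every value of $\eta^*<1$, therefore, the hypothesis $\bar\eta<\eta^*$ cannot be weakened.

### 3.2 The Rate

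We now use the maps
$$F(t,w)=\big((t-a)^2+\langle c,g\rangle,\ g\big),\qquad g=Uw-b_0-tb_1, \tag{23}$$
with $\|c\|\le1$ and $\|b_1\|\le1$. The root is $x^*=(a,U^{-1}(b_0+ab_1))$, and $N$ is spanned by $(1,U^{-1}b_1)$. The vector $\psi$ is parallel to $(1,0)$, and $P(y_0,g)=(\langle c,g\rangle,g)$. Hence Assumption 1.1 holds with $\eta^*\ge2^{-1/2}$. The constants of § 2 are again uniform over the family.

THEOREM 3.2. *Let $n\ge1$, $\eta_1,\dots,\eta_n\in(0,1)$, and $0<\delta\le1$. Set*
$$\Pi=\eta_1\cdots\eta_n,\qquad\eta_{\min}=\min_j\eta_j,\qquad c_n=(144(n+1))^{-n-2}.$$
*For every method that makes $n$ solves with these forcing terms, there are a map (23) with $\|F(x_0)\|=\delta^2$ and answers satisfying (1) such that*
$$\|F(\hat x)\|\ge c_n\Pi^{2/3}\delta^2\qquad\text{and}\qquad\|\hat x-x^*\|\ge c_n\eta_{\min}^{2/3}\,\Pi^{1/3}\delta .$$

*Proof.* Let $\Lambda=16(n+1)$. Fix orthogonal vectors $b_0,b_1$ with $\|b_0\|=\delta^2$ and $\|b_1\|=\delta$. We begin with $V=\{0\}$, $a=0$, and $c=0$, so that $\|F(0)\|=\delta^2$.

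Let $Q$ be the orthogonal projection onto $V^\perp$, and define
$$v(t)=Q(b_0+tb_1),\qquad\nu(t)=\|v(t)\|,\qquad\kappa=\|Qb_1\|,\qquad h=\nu(a).$$
Let $D$ be the area of the parallelogram spanned by $Qb_0$ and $Qb_1$. It will remain positive. The function $\nu$ is convex and has Lipschitz constant $\kappa$. The component of $Qb_1$ orthogonal to $v(t)$ has length $D/\nu(t)$, and in particular $D\le\kappa h$. Registration changes none of these quantities.

Initially $\kappa=\delta$, $h=\delta^2$, and $D=\delta^3$. We will maintain the inequality
$$\kappa^2\le\Lambda h, \tag{24}$$
and show that a solve need not reduce $D$ by much more than its forcing term.

*A bound on the residual.* Let $x=(t,w)$ with $Uw\in V$, and let $\rho=|t-a|$. Since $Qg=-v(t)$ and $\|c\|\le1$,
$$\rho^2+\nu(t)\le3\|F(x)\|. \tag{25}$$
By (24),
$$2\kappa\rho\le\kappa^2/\Lambda+\Lambda\rho^2\le\nu(t)+\kappa\rho+\Lambda\rho^2 .$$
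Hence, for every $t'$ between $a$ and $t$,
$$\nu(t')\le\nu(t)+\kappa\rho\le2\nu(t)+\Lambda\rho^2\le3\Lambda\|F(x)\|. \tag{26}$$

*Moving the root.* For real $a'$, let $\Phi(a')$ be the vector in the span of $Qb_0$ and $Qb_1$ such that
$$\langle\Phi(a'),v(t)\rangle=(t-a')^2-t^2\quad\text{for all }t .$$
Replacing $(a,c)$ by $(a',\,c+\Phi(a')-\Phi(a))$ does not change $F$ on $\mathbb R\oplus U^{-1}V$. It therefore preserves $F(0)$ and the validity of all earlier answers, whose points, directions, and steps lie in that subspace.

If $m$ is the midpoint of $a'$ and $a''$, then $\Phi(a')-\Phi(a'')$ is orthogonal to $v(m)$, and its inner product with $Qb_1$ is $-2(a'-a'')$. Thus
$$\|\Phi(a')-\Phi(a'')\|=2|a'-a''|\,\nu(m)/D. \tag{27}$$

By convexity, $\nu\ge h$ on one of the two half-lines that start at $a$. On that half-line choose $a_1$ with $\|\Phi(a_1)-\Phi(a)\|=16/\Lambda$. By (27) and (24),
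$$\kappa|a_1-a|\le\frac{8\kappa D}{\Lambda h}\le\frac{8\kappa^2}{\Lambda}\le8h .$$
So $h\le\nu\le9h$ between $a$ and $a_1$, and (27) gives
$$|a_1-a|\ge\frac{8D}{9\Lambda h}. \tag{28}$$
A *move* replaces $a$ by $a_1$ and changes $c$ as above. It multiplies $h$ by a factor in $[1,9]$, and so preserves (24). We make at most $n+1$ moves, so $\|c\|\le16(n+1)/\Lambda=1$ throughout.

*Answering a solve.* Let a solve with forcing term $\eta$ be requested at $x=(t,w)$. One of $\Phi(a)$ and $\Phi(a_1)$ is at distance at least $8/\Lambda$ from $\Phi(t)$. After a move, if necessary, we may assume that $\Phi(a)$ is. Set
$$m=(t+a)/2,\qquad r=|m-a|,\qquad k=D/\nu(m).$$
By (27),
$$k\le\Lambda r/2. \tag{29}$$
Let $\lambda=\eta\|F(x)\|/(3\nu(m))$ if this number is at most $1/2$, and let $\lambda=1$ otherwise. In both cases, using (26),
$$\lambda\ge\frac{\eta}{9\Lambda},\qquad\lambda\nu(m)\le\tfrac23\eta\|F(x)\|. \tag{30}$$

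If $\lambda=1$ we leave $V$ unchanged. Otherwise let $e_1=v(m)/\nu(m)$, and complete it to an orthonormal basis $e_1,e_2$ of the span of $Qb_0$ and $Qb_1$. Choose a unit vector $e_3$ orthogonal to $V$, $b_0$, and $b_1$. Add the vector $(1-\lambda^2)^{1/2}e_1+\lambda e_3$ to $V$, and extend $U^{-1}$ isometrically. We mark the new quantities with a plus sign. Then $Q_+e_2=e_2$, while $Q_+e_1$ has length $\lambda$ and is orthogonal to $e_2$. In both cases
$$\nu_+(m)=\lambda\nu(m),\qquad D_+=\lambda D. \tag{31}$$

We return the step $s=(m-t,\ w'-w)$, where $Uw'=(I-Q_+)(b_0+mb_1)$. Since $(t-a)^2+2(t-a)(m-t)=0$,
$$F'(x)s+F(x)=-\big(\langle c,v_+(m)\rangle,\ v_+(m)\big).$$
The norm of this vector is at most $\sqrt2\,\lambda\nu(m)$, so (1) holds by (30).

Next we verify (24) and follow the ratio $J=h/D^{2/3}$. Nothing changes after the move if $\lambda=1$, so let $\lambda\le1/2$. The $e_2$-components of $Qb_1$ and $v(a)$ have lengths $k$ and $rk$. Hence
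$$\kappa_+^2\le\lambda^2\kappa^2+k^2,\qquad\max\{\lambda h,rk\}\le h_+\le\lambda h+rk .$$
By (24) and (29),
$$\kappa_+^2\le\lambda^2\Lambda h+\Lambda rk/2\le\Lambda h_+ ,$$
so (24) is preserved. By (25), $D_+=\eta\|F(x)\|k/3\ge4\eta r^2k/9$. Together with (29) this gives
$$(rk)^3\le\tfrac12\Lambda(r^2k)^2\le3\Lambda D_+^2/\eta^2 .$$
It follows that $h_+/D_+^{2/3}\le J+\Lambda\eta^{-2/3}$. Counting the move as well, one solve increases $J$ to at most $9J+\Lambda\eta^{-2/3}$.

*The output.* Initially $J=1$. After $n$ solves, (30), (31), and the last estimate give
$$D\ge(9\Lambda)^{-n}\Pi\,\delta^3,\qquad J\le10^n\Lambda\,\eta_{\min}^{-2/3}.$$
Let $\hat x=(\hat t,\hat w)$, with $\hat w$ registered. We make a final move if $a_1$ is farther from $\hat t$ than $a$ is. By (28),
$$\|\hat x-x^*\|\ge\frac{\eta_{\min}^{2/3}D^{1/3}}{3\cdot10^n\Lambda^2}.$$
In the final state $D\le\kappa h\le\Lambda^{1/2}h^{3/2}$. By (26) with $t'=a$,
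$$\|F(\hat x)\|\ge\frac h{3\Lambda}\ge\frac{D^{2/3}}{3\Lambda^{4/3}} .$$
Since $c_n=(9\Lambda)^{-n-2}$ and $10\le(9\Lambda)^{2/3}$, both assertions follow. □

To compare this with § 2, let all forcing terms equal $\eta\le1/2$ and let $\delta\le\min\{\eta,\delta_0\}$. By (18), $j$ sweeps of Algorithm 2.2 use at most $3j$ solves and achieve
$$\|F(x_j)\|\le(2C)^j\eta^{2j}\|F(x_0)\|$$
on every map (23). By Theorem 3.2, no method with $3j$ solves can guarantee less than $c_{3j}\eta^{2j}\|F(x_0)\|$. For each fixed $j$, the best guaranteed reduction of the residual is therefore of exact order $\eta^{2j}$ as $\eta\to0$.

For the error, the upper and lower bounds have orders $\eta^j\delta$ and $\eta^{j+2/3}\delta$, so the exponent $1/3$ per solve cannot be increased either. Because $c_n$ decays faster than geometrically, Theorem 3.2 gives no information on the limiting rate as $n\to\infty$ with $\eta$ fixed.

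## 4 EXAMPLES

The examples are analytic, and we report no computations. The powers of $M$ in the algorithms were chosen to simplify the proofs and have not been tuned.

First let $F(t,w)=(t^2,w)$ on the Euclidean plane. Here $\eta^*=1$, so Theorem 2.6 applies to every $\bar\eta<1$.

The unmodified inexact Newton iteration can fail on this problem for every $\eta>1/4$. From a point with $tw\ne0$, the step to $(t/2,\eta w)$ satisfies (1) and multiplies $|w|/t^2$ by $4\eta$. Eventually $\eta|w|>t^2$. Then (1) admits a step to $(t',w')$, where $w'\ne0$ is fixed and $t'\ne0$ is arbitrarily small. From there it admits a step whose first component is $\eta|w'|/(2t')-t'/2$, and this leaves any given ball.

The same problem limits the sweep (2) with $\sigma_c>0$, which is the choice made in [15]. Let the first solve lead to $(t/2,\eta w)$ and let the second be exact. Then
$$x_+=\big(-\sigma_ct/4,\ -(1+\sigma_c)\eta w\big).$$
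After $2j$ solves the residual is at least $\eta^j|w_0|$. This is a factor of $\eta^{1/2}$ per solve at best, against $O(\eta^{2/3})$ for Algorithm 2.2.

Finally, consider the conservative H-equation [3] in $L^2([0,1])$, which is the test problem in [15] and satisfies Assumption 1.1:
$$F(H)=H-(1-TH)^{-1},\qquad(Tv)(\mu)=\frac12\int_0^1\frac{\mu\,v(\nu)}{\mu+\nu}\,d\nu .$$
The solution has $\int_0^1H=2$, and hence
$$\frac12\int_0^1\frac{\nu H(\nu)}{\mu+\nu}\,d\nu=\frac1{H(\mu)} .$$
Since $F'(H)v=v-H^2Tv$, this identity shows that $\mu H$ spans $N$ and that $1/H$ is orthogonal to $X$. The vector $\psi$ is a multiple of $H^3(T(\mu H))^2=\mu^2H$. Therefore
$$\eta^*=\frac1{3\,\|1/H\|\,\|\mu^2H\|}.$$
The bounds $1\le H\le H(1)<2.91$, with $H(1)$ taken from the tables in [3], give $\eta^*>\sqrt5/8.73>1/4$. The forcing term $1/4$ used in the experiments of [15] thus lies in the range covered by Theorem 2.6.
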